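\documentclass[onecolumn,12pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{{\mathcal A}}\newcommand{\cD}{{\mathcal D}}
\newcommand{\cJ}{{\mathcal J}}\newcommand{\cN}{{\mathcal N}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cX}{{\mathcal X}}\newcommand{\cY}{{\mathcal Y}}
\newcommand{\bx}{{\mathbf x}}\newcommand{\by}{{\mathbf y}}
\newcommand{\bX}{{\mathbf X}}\newcommand{\bY}{{\mathbf Y}}
\newcommand{\bbx}{\bar{\mathbf x}}
\newcommand{\mR}{{\mathbb R}}\newcommand{\mZ}{{\mathbb Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}[1]{\mathbb{P}\left\{#1\right\}}
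\newcommand{\Ind}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\HM}{\mathsf{H}}
\newcommand{\ILM}{I_{\mathrm{LM}}}
\newcommand{\IGMI}{I_{\mathrm{GMI}}}
\newcommand{\CLM}{C_{\mathrm{LM}}^{(\infty)}}
\newcommand{\csiszar}{Csisz\'{a}r}

\begin{document}

\title{A Fano Inequality for Mismatched Decoding and the
\csiszar--Narayan Conjecture for Rational Additive Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\csiszar{} and Narayan conjectured in 1995 that the capacity of a discrete
memoryless channel under a fixed additive decoding metric is the limit of the
multi-letter LM random-coding rates. We prove the conjecture for every discrete
memoryless channel and every rational-valued additive metric. For an arbitrary
real-valued metric we prove the same formula when the codeword scores carry a
uniform dither of any fixed positive amplitude. For real-valued metrics compared
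exactly we prove it whenever no two cycles of an explicit weighted graph on the
input alphabet have weights with a negative irrational ratio. The excluded case
remains open, and metrics taking the value $-\infty$ are not treated. For
rational metrics and for positive dither the converse is a non-asymptotic
Fano-type inequality: the rate of a length-$n$ code with error probability
$\varepsilon\le1/32$ exceeds the best $n$-letter generalized mutual information
rate by at most $O(\sqrt\varepsilon+1/n)$. The main tool is a dimension-free
inequality for randomly shortened codes. It bounds the expected amount by which
a competitor outscores the transmitted codeword by a constant times the maximal
error probability, when that probability is small.
\end{abstract}

\begin{IEEEkeywords}
Mismatched decoding, mismatch capacity, product-space conjecture, Fano's
inequality, pairwise error probability, dithered decoding, shortening,
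concentration of measure.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

The converse to the channel coding theorem begins with Fano's inequality, which
turns a reliable code into an input prior whose mutual information is nearly the
logarithm of the code size. Random coding turns such a prior back into a code.
When the receiver must maximize a prescribed additive metric, the second step
survives, with mutual information replaced by the LM rate of
Hui~\cite{hui} and \csiszar{} and K\"orner~\cite{ck}. No counterpart of the first
step has been available under the sole assumption that the error probability
vanishes.

\csiszar{} and Narayan~\cite{cn} showed that the LM rate can be improved by
applying it to blocks of channel uses. They conjectured that the limit $\CLM$ of
these improvements is the mismatch capacity. This \emph{product-space
conjecture} is one of the main open problems of the subject;
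see~\cite{monograph} and the recent account in~\cite{scarlett26}.

The one-shot framework of Elkayam and Feder~\cite{ef} puts the question in a
convenient form. They break ties with a uniform dither, and they express both the
error probability of a fixed code and the random-coding bound through the law of
the pairwise error probability (PEP), which they call the error spectrum. Coding
under any metric is thereby reduced to optimizing the spectrum over priors on
$\cX^n$. Their convexity and type-reduction results for this optimization
require the matched metric. For other metrics, the product-space conjecture
asserts that priors made of independent blocks of a fixed large length are
enough, as far as the rate is concerned. We prove this for all rational metrics,
on all discrete memoryless channels (DMCs).

\subsection{The Margin and the Overshoot}

Let $Z$ be the score of the best competitor minus the score of the transmitted
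codeword. A reliable code has $Z<0$ with high probability. To extract a good
random-coding prior from it, one has to compare two sizes: the typical
\emph{margin} $-Z$ when decoding succeeds, and the expected \emph{overshoot}
$\E Z^+$ when it fails. The reason is that scores add across blocks, so an
overshoot in one block can pay for lost margins in many others.

For an integer metric a strict win has margin at least one, and possibly no
more. At error probability $\varepsilon$ the obvious bound on the overshoot is
$O(n\varepsilon)$. This is why the known converse for rational metrics needs
$\varepsilon=o(1/n)$~\cite{sb18}. The overshoot of a reliable code can in fact
tend to infinity, and the LM rate of the code's own prior can then fall well
below the rate of the code (Section~\ref{sec:example}).

We remove the factor $n$ by changing the prior. Select each coordinate
independently with a small probability $\delta$, and keep only the codewords that
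agree with the transmitted one on the selected set. This \emph{shortening} costs
at most $\delta\log|\cX|$ in rate. We show that it leaves an expected overshoot of
$O(\varepsilon/\delta)$, for every code with small maximal error probability
$\varepsilon$ and at every blocklength. Any fixed positive margin then suffices.
A rational metric supplies one. So does the dither of~\cite{ef}, for every real
metric, once it is given a positive amplitude.

\subsection{Contributions}

The alphabets are finite, and the metric is additive and real-valued.

\begin{enumerate}
\item \textbf{The shortening inequality (Section~\ref{sec:short}).} A positive
exponential moment of the overshoot after shortening is controlled by a negative
exponential moment before shortening (Theorem~\ref{thm:short}). The constants
depend on neither the code nor the blocklength.

\item \textbf{A Fano inequality (Section~\ref{sec:fano}).} For a rational metric,
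or any metric with dither of positive amplitude, a code with error probability
$\varepsilon\le1/32$ has rate at most $\CLM+O(\sqrt\varepsilon+1/n)$, with
explicit constants (Theorem~\ref{thm:fano}).

\item \textbf{The product-space formula (Section~\ref{sec:cn}).} On every DMC the
mismatch capacity equals $\CLM$ for every rational metric. The same holds for
every real metric under dither of any fixed positive amplitude
(Theorem~\ref{thm:main}).

\item \textbf{Irrational metrics compared exactly (Section~\ref{sec:cycles}).}
The conjecture holds for a real metric whenever no two cycle weights
(Definition~\ref{def:cycle}) have a negative irrational ratio
(Theorem~\ref{thm:cycle}).
\end{enumerate}

In all these cases every rate below capacity is achievable with exponentially
small error probability. For a rational metric the capacity is also lower
semicontinuous in the channel (Corollary~\ref{cor:cons}). We do not settle the
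conjecture for every real metric; Remark~\ref{rem:scope} states what is left.

\subsection{Relation to Prior Work}

The closest results are due to Somekh-Baruch~\cite{sb18}. She proved the
product-space formula for a decoder that must win by a fixed margin \emph{per
letter}, that is, by a total margin linear in $n$. She also proved the converse
for rational metrics when the error probability is $o(1/n)$. Theorem~\ref{thm:main}
reduces the linear margin to a constant, and $o(1/n)$ to $o(1)$. The idea of
converting a margin into a multi-letter rate, which we use in
Proposition~\ref{prop:gmi}, comes from that work. The new ingredient is the bound
on the overshoot.

\csiszar{} and Narayan~\cite{cn} established their formula for the erasures-only
metric, where a competitor can tie but never overshoot. Molina and Guill\'en i
F\`abregas~\cite{molina} recently proved its analogue for the stochastic
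likelihood decoder. That decoder is equivalent to adding a Gumbel variable to
each score. The largest of exponentially many such variables is of order $n$,
whereas our dither is bounded and, for a rational metric, only breaks ties. An
information-spectrum formula for the mismatch capacity is given
in~\cite{sb15}, and single-letter upper bounds in~\cite{kg,sb22}. The
single-letter LM rate can be strictly suboptimal even for binary
inputs~\cite{counter}.

Shortening is a classical operation on codes. Our inequality has the shape of
Maurey's property~$(\tau)$~\cite{maurey}, and its proof follows the induction on
coordinates used by Maurey and by Talagrand~\cite{talagrand}. Concentration has
entered converse proofs before, through the blowing-up lemma~\cite{agk} and
reverse hypercontractivity~\cite{lhv}. Those arguments lose terms of order at
least $\sqrt n$, which would be too much here, since the overshoot must be small
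compared with a single unit of the metric.

\subsection{Organization}

Section~\ref{sec:setup} defines the decoders and the product-space rate.
Section~\ref{sec:short} proves the shortening inequality, and
Section~\ref{sec:fano} derives the Fano inequality from it. Section~\ref{sec:cn}
contains the capacity theorems, and Section~\ref{sec:conc} concludes. Logarithms
are natural, and $t^+\triangleq\max\{t,0\}$.

\section{Dithered Decoding and the Product-Space Rate}\label{sec:setup}

Fix finite alphabets $\cX$ and $\cY$, a channel $W$, and a metric
$m:\cX\times\cY\to\mR$, extended to blocks by $m(\bx,\by)=\sum_k m(x_k,y_k)$. In
multiplicative notation this is the strictly positive metric $q=e^m$. The channel
may have zero entries.

\subsection{Advantages and shortfalls}

Let $\cY_x\triangleq\{y:W(y\mid x)>0\}$. For $x,\bar x\in\cX$ and $y\in\cY_x$
define the \emph{advantage} of $\bar x$ over $x$, its peak value, and its
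\emph{shortfall}:
\begin{align*}
A(\bar x\mid x,y)&\triangleq m(\bar x,y)-m(x,y),\\
\Delta(x,\bar x)&\triangleq\max_{y'\in\cY_x}A(\bar x\mid x,y'),\\
D(\bar x\mid x,y)&\triangleq\Delta(x,\bar x)-A(\bar x\mid x,y)\ \ge 0 .
\end{align*}
All three vanish when $\bar x=x$, and all three are extended to blocks by
summation. Throughout, $B>0$ is a fixed upper bound on the single-letter
shortfalls, and $w$ is the smallest positive entry of $W$.

A code is a list $\bx_1,\dots,\bx_M\in\cX^n$. The message $I$ is uniform, the
input is $\bX=\bx_I$, and $\bY$ is the channel output. We write
\[
A_j\triangleq A(\bx_j\mid\bX,\bY),\qquad D_j\triangleq D(\bx_j\mid\bX,\bY),\qquad
Z\triangleq\max_{j\ne I}A_j .
\]

\subsection{The dither amplitude}

\begin{definition}[Dithered decoder]\label{def:dec}
Let $U_1,\dots,U_M$ be i.i.d.\ uniform on $[0,1]$ and independent of $(I,\bY)$.
For $\tau>0$, the decoder of \emph{amplitude} $\tau$ outputs the $j$ that
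maximizes $m(\bx_j,\bY)-\tau U_j$. The decoder of amplitude $0$ maximizes
$m(\bx_j,\bY)$ and resolves ties in favor of the smallest $U_j$. The capacity
$C_\tau$ is the supremum of the rates $R\ge0$ for which there are codes with
$M\ge e^{nR}$ whose average error probability at amplitude $\tau$ tends to zero.
\end{definition}

Amplitude $0$ is the rule of~\cite{ef}. The amplitude refers to the total score
of a codeword and does not grow with $n$. We say that $m$ has \emph{span}
$\tau_0>0$ if all its values lie in $\tau_0\mZ$. Every rational metric has a
span. For such a metric, distinct scores differ by at least $\tau_0$, so the
decoders of all amplitudes $\tau\in[0,\tau_0]$ coincide almost surely.

\begin{lemma}[Near ties cause errors]\label{lem:ties}
If message $i$ has conditional error probability $\varepsilon_i$ at amplitude
$\tau\ge0$, then $\PR{Z\ge-\tau/2\mid I=i}\le8\varepsilon_i$.
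\end{lemma}

\begin{IEEEproof}
Given $I=i$ and $\bY$, let $j\ne i$ attain $Z$. If $Z\ge-\tau/2$ and
$U_i-U_j>1/2$, the decoder ranks $j$ above $i$. The second event has conditional
probability $1/8$.
\end{IEEEproof}

In particular $C_0$ is the usual mismatch capacity, in which ties count as
errors.

\subsection{The product-space rate}

For a prior $Q$ on $\cX^n$, a number $s\ge0$ and a function $a:\cX^n\to\mR$, put
\[
\imath_{s,a}(\bx,\by)\triangleq
\log\frac{e^{s\,m(\bx,\by)+a(\bx)}}{\sum_{\bbx}Q(\bbx)\,e^{s\,m(\bbx,\by)+a(\bbx)}} .
\]
With $\bX\sim Q$, the LM rate (in its dual form~\cite{mkls,monograph}) and the
generalized mutual information are
\[
\ILM(Q)\triangleq\sup_{s\ge0,\,a}\E\,\imath_{s,a}(\bX,\bY),\qquad
\IGMI(Q)\triangleq\sup_{s\ge0}\E\,\imath_{s,0}(\bX,\bY).
\]
Taking suprema over priors on $\cX^n$, define
\[
G_n\triangleq\sup_Q\IGMI(Q),\qquad
\CLM\triangleq\sup_{n\ge1}\frac1n\sup_Q\ILM(Q).
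\]
Thus $0\le G_n\le n\CLM$. The conjecture of~\cite{cn} is that $C_0=\CLM$.

The direct part is known. We record it in a form that includes a margin.

\begin{proposition}[Achievability with a linear margin]\label{prop:ach}
Let $0<R<\CLM$. There is $\gamma>0$ such that, for all large $n$, some prior $Q$
on $\cX^n$ satisfies, with $\bX\sim Q$,
\begin{equation}\label{eq:ach}
\PR{Q\{\bbx:A(\bbx\mid\bX,\bY)\ge-\gamma n\}>e^{-n(R+\gamma)}}\le e^{-\gamma n},
\end{equation}
and some code with $M=\lceil e^{nR}\rceil$ satisfies
$\PR{Z\ge-\gamma n}\le2e^{-\gamma n}$. Hence $C_\tau\ge\CLM$ for every $\tau\ge0$.
\end{proposition}

\begin{IEEEproof}
Use independent copies of a good block prior and bound the pairwise probability
by Markov's inequality. Appendix~\ref{app:ach} gives the details.
\end{IEEEproof}

\section{The Shortening Inequality}\label{sec:short}

Let $S\subseteq\{1,\dots,n\}$ contain each coordinate independently with
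probability $\delta\in(0,1)$, independently of everything else. Write $\bx_S$ for
the restriction of $\bx$ to $S$.

\begin{theorem}[Shortening inequality]\label{thm:short}
Let $\lambda>0$ and $c\in[0,1]$ satisfy
\begin{equation}\label{eq:cond}
(1-\delta)\Bigl(1-c+\frac cw\Bigr)e^{\lambda B}\le1 .
\end{equation}
Let $\bx\in\cA\subseteq\cX^n$, and let $\bY$ be the channel output for the input
$\bx$. Then
\begin{equation}\label{eq:short}
\E\Bigl[\exp\Bigl(\lambda\max_{\bbx\in\cA:\ \bbx_S=\bx_S}(A+cD)(\bbx\mid\bx,\bY)\Bigr)\Bigr]
\cdot
\E\Bigl[\exp\Bigl(-\lambda\max_{\bbx\in\cA}A(\bbx\mid\bx,\bY)\Bigr)\Bigr]\le1 .
\end{equation}
\end{theorem}

The case $c=0$ is all that rational metrics require. The term $cD$ refunds part
of each competitor's shortfall, and it is used only in Section~\ref{sec:cycles}.

\subsection{One coordinate}

For a nonnegative random variable $V$ with finitely many values, let
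$\HM(V)\triangleq1/\E[1/V]$ be its harmonic mean, with $\HM(V)=0$ if
$\PR{V=0}>0$. For each coordinate $k$ define random weights on $\cX$ by
\[
u_k(b)\triangleq e^{\lambda A(b\mid x_k,Y_k)},\qquad
v_k(b)\triangleq
\begin{cases}
\Ind{b=x_k}, & k\in S,\\
e^{\lambda(A+cD)(b\mid x_k,Y_k)}, & k\notin S.
\end{cases}
\]

\begin{lemma}[One-letter inequality]\label{lem:one}
Under~\eqref{eq:cond}, for every $k$ and every $h:\cX\to[0,\infty)$,
\begin{equation}\label{eq:one}
\E\max_b h(b)v_k(b)\ \le\ \HM\Bigl(\max_b h(b)u_k(b)\Bigr).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Assume $h\not\equiv0$. Write $x=x_k$, $K=e^{\lambda B}$, and
$g(y)=\max_b h(b)e^{\lambda A(b\mid x,y)}$ for $y\in\cY_x$. Then $g>0$, and by
scaling $h$ we may assume $\min g=1$. Since $A(x\mid x,y)=0$, we have $h(x)\le1$.
Moreover,
\[
g^*\triangleq\max_{y\in\cY_x} g(y)=\max_b h(b)e^{\lambda\Delta(x,b)}\le K,
\]
because $\Delta(x,b)\le A(b\mid x,y)+B$ at the $y$ minimizing $g$. Put
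$\mu\triangleq\E g(Y_k)-1$. As $g\ge1$, and the maximizing output has probability
at least $w$, we get $\mu\ge w(g^*-1)$.

If $k\in S$, the maximum on the left of~\eqref{eq:one} is $h(x)\le1$. If
$k\notin S$, the identity $A+cD=(1-c)A+c\Delta$ bounds it by
$g(Y_k)^{1-c}(g^*)^c\le(1-c)g(Y_k)+cg^*$. The left side is therefore at most
\[
1+(1-\delta)\Bigl(1-c+\frac cw\Bigr)\mu\ \le\ 1+\frac\mu K .
\]
On the other hand $1/g=1-(g-1)/g\le1-(g-1)/K$, so $\E[1/g(Y_k)]\le1-\mu/K$. The
product of these two bounds is at most one.
\end{IEEEproof}

The lemma works because an output letter can affect the maximum only by making a
wrong input letter strictly preferable for some output value. The more it does
so, the more is removed when the coordinate is shortened. Both effects are
measured by the same number $\mu$, and they cancel.

\subsection{Blocks and codes}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:short}]
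The harmonic mean is concave and increasing, so Lemma~\ref{lem:one} can be
applied one coordinate at a time (Appendix~\ref{app:tensor}). The result is that
every $h:\cX^n\to[0,\infty)$ satisfies
\begin{equation}\label{eq:tensor}
\E\max_{\bbx}h(\bbx)\prod_{k=1}^n v_k(\bar x_k)\ \le\
\HM\Bigl(\max_{\bbx}h(\bbx)\prod_{k=1}^n u_k(\bar x_k)\Bigr).
\end{equation}
Taking $h$ to be the indicator of $\cA$ gives~\eqref{eq:short}.
\end{IEEEproof}

For a code, let $\cJ\triangleq\{j:(\bx_j)_S=\bX_S\}$ be the set of messages that
survive the shortening, and put
\[
Z_S^{(c)}\triangleq\max_{j\in\cJ}\,(A_j+cD_j),\qquad Z_S\triangleq Z_S^{(0)} .
\]
Since $I\in\cJ$, we have $0\le Z_S\le Z_S^{(c)}$. The variable $Z_S$ is the
overshoot in the shortened code.

\begin{corollary}[Overshoot after shortening]\label{cor:over}
Suppose that $\PR{Z>0\mid I=i}\le\eta<1$ for every message $i$.
Under~\eqref{eq:cond},
\begin{equation}\label{eq:mgf}
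\E\,e^{\lambda Z_S^{(c)}}\le\frac1{1-\eta}.
\end{equation}
If $\eta\le1/2$, then for every $\delta\in(0,1)$,
\begin{equation}\label{eq:mean}
\E Z_S\le\frac{2B\eta}{\delta}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
Condition on $I=i$ and let $\cA$ be the set of codewords. The maximum in the
second factor of~\eqref{eq:short} is $Z^+$, so that factor is at least $1-\eta$.
Averaging over $i$ gives~\eqref{eq:mgf}. The choice $c=0$, $\lambda=\delta/B$
satisfies~\eqref{eq:cond}. Jensen's inequality then gives
$\lambda\E Z_S\le-\log(1-\eta)\le2\eta$.
\end{IEEEproof}

\begin{remark}[The constant]
For $c=0$, condition~\eqref{eq:cond} reads $\lambda B\le-\log(1-\delta)$ and does
not involve the transition probabilities. No larger $\lambda$ works for all
channels. Take $n=1$ and one competitor whose advantage is $B$ with probability
$p$ and $0$ otherwise. With $K=e^{\lambda B}$, the left side of~\eqref{eq:short}
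is $1+p(K-1)(1-\delta-1/K)+O(p^2)$ as $p\to0$.
\end{remark}

\section{A Fano Inequality for Mismatched Decoding}\label{sec:fano}

\subsection{From a shortened code to a prior}

The next proposition makes the comparison between margin and overshoot precise.

\begin{proposition}[Rate of the shortened prior]\label{prop:gmi}
For any code with $M\ge2$, any $\delta\in(0,1)$ and any $\theta>0$, let
\[
\pi\triangleq\PR{A_j>-\theta\ \text{for some }j\in\cJ\setminus\{I\}} .
\]
Then
\begin{equation}\label{eq:gmi}
G_n\ \ge\ \Bigl(1-\pi-\frac{\E Z_S}{\theta}\Bigr)\log M-\delta n\log|\cX|-\log2 .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $V\triangleq(S,\bX_S)$. The set $\cJ$ is a function of $V$. Given $V$, the
message is uniform on $\cJ$, and $\bY$ is still obtained from $\bX$ through the
channel. Let $Q_V$ be the conditional law of $\bX$. For every $s\ge0$,
\begin{equation}\label{eq:cond-gmi}
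G_n\ \ge\ \IGMI(Q_V)\ \ge\ \log|\cJ|-\E\Bigl[\log\sum_{j\in\cJ}e^{sA_j}\Bigm|V\Bigr].
\end{equation}
Since $S$ is independent of $I$,
\[
\E\log|\cJ|=H(I\mid V)=\log M-H(\bX_S\mid S)\ge\log M-\delta n\log|\cX| .
\]
Choose $s=(\log M)/\theta$. Outside the event defining $\pi$, the sum
in~\eqref{eq:cond-gmi} is at most $1+Me^{-s\theta}=2$. On that event it is at most
$Me^{sZ_S}$. Its logarithm therefore has expectation at most
$\log2+\pi\log M+s\,\E Z_S$. Averaging~\eqref{eq:cond-gmi} over $V$
gives~\eqref{eq:gmi}.
\end{IEEEproof}

\subsection{The finite-blocklength converse}

\begin{theorem}[Mismatched Fano inequality]\label{thm:fano}
Let $\tau>0$ and $0<\varepsilon\le1/32$. Every code of length $n$ and size $M$
with average error probability at most $\varepsilon$ at amplitude $\tau$ satisfies
\begin{equation}\label{eq:fano}
\log M\ \le\ G_n+16\Bigl(\varepsilon+\sqrt{B\varepsilon/\tau}\Bigr)\,n\log|\cX|+\log4 .
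\end{equation}
If $m$ has span $\tau$, the same bound holds at amplitude $0$.
\end{theorem}

\begin{IEEEproof}
Assume $M>4$, since otherwise there is nothing to prove. Keep the
$M'=\lceil M/2\rceil$ messages with the smallest conditional error probabilities.
Each of these probabilities is at most $2\varepsilon$. Deleting competitors cannot
increase $Z$, so by Lemma~\ref{lem:ties} the expurgated code satisfies
\[
\PR{Z\ge-\tau/2\mid I=i}\le16\varepsilon\le\tfrac12\qquad\text{for every }i .
\]
In particular its codewords are distinct, and $\log M'\le n\log|\cX|$.

Put $\delta\triangleq8\sqrt{B\varepsilon/\tau}$. If $\delta\ge1$, the last bound
already gives~\eqref{eq:fano}. Otherwise apply Proposition~\ref{prop:gmi} to the
expurgated code with $\theta=\tau/2$. We have $\pi\le16\varepsilon$,
and~\eqref{eq:mean} with $\eta=16\varepsilon$ gives
\[
\frac{\E Z_S}{\theta}\le\frac{64B\varepsilon}{\tau\delta}=\delta .
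\]
Hence $\log M'\le G_n+(16\varepsilon+2\delta)\,n\log|\cX|+\log2$, which
implies~\eqref{eq:fano}. For a metric of span $\tau$, the decoders of amplitudes
$0$ and $\tau$ coincide.
\end{IEEEproof}

\subsection{Worked example: a code whose own prior fails}\label{sec:example}

The classical Fano inequality uses the uniform prior on the code itself. Under
mismatch that prior can fail, even for an integer metric.

Let $\cX=\cY=\mZ_3^2\cup\{\pm1\}$. A pair in $\mZ_3^2$ is received without noise.
An input $\beta\in\{\pm1\}$ produces a fair sign $\xi$, independent of $\beta$. Set
\[
m\bigl((b,b'),(d,d')\bigr)=-\Ind{b=d,\ b'\ne d'},\qquad m(\beta,\xi)=\beta\xi,
\]
and let all other values of $m$ be zero.

A message consists of a path $\sigma\in\mZ_3^k$ and a sign $\beta$; put
$\sigma_0=0$. Its codeword lists the $k$ pairs $(\sigma_{t-1},\sigma_t)$, then $k$
copies of $\beta$, then $\ell=\lceil\sqrt{k\log k}\,\rceil$ copies of the pair
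$(0,\beta\bmod3)$. Thus $n=2k+\ell$ and $M=2\cdot3^k$. A competitor
$(\sigma',\beta')$ has advantage
\[
-\#\{t:\sigma'_{t-1}=\sigma_{t-1},\ \sigma'_t\ne\sigma_t\}+T\,\Ind{\beta'\ne\beta},
\qquad T\triangleq-2\beta\sum_{t=1}^k\xi_t-\ell .
\]
Distinct paths branch at least once, so an error requires $T\ge0$. By Hoeffding's
inequality this has probability at most $k^{-1/8}$, and the code is reliable. Its
overshoot is nevertheless unbounded: the de Moivre--Laplace estimate gives
$\E T^+\ge\sqrt k\;\mathbb P\{T\ge\sqrt k\}=k^{3/8-o(1)}$.

Let $\cN$ consist of the $2^k$ competitors with $\sigma'_t\ne\sigma_t$ for all
$t\ge1$, and with $\beta'\ne\beta$ exactly when $T>0$. Each has advantage $T^+-1$.
Since $T$ is independent of the message, a uniformly chosen member of $\cN$ is
uniformly distributed over the code. Jensen's inequality on $\cN$ therefore gives,
for all $s\ge0$ and all $a$,
\[
\E\log\sum_j e^{sA_j+a(\bx_j)-a(\bX)}\ \ge\ k\log2+s\,(\E T^+-1).
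\]
For large $k$ the uniform prior $Q$ on the code thus has
$\ILM(Q)\le\log M-k\log2$, less than half of $\log M$. Shortening any one of the
last $k+\ell$ coordinates fixes $\beta$ and removes the overshoot.
Theorem~\ref{thm:short} shows that random shortening has a comparable effect on
every reliable code, without knowledge of where its overshoot comes from.

\section{The Product-Space Conjecture}\label{sec:cn}

\subsection{Rational metrics and positive dither}

\begin{theorem}[Product-space formula]\label{thm:main}
Let $W$ be any DMC.
\begin{enumerate}
\item[(i)] For every real-valued metric and every $\tau>0$,
\[
C_\tau=\CLM=\lim_{n\to\infty}\frac{G_n}{n}.
\]
\item[(ii)] For every metric that has a span, in particular every rational-valued
metric, the mismatch capacity is $C_0=\CLM$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\tau>0$. Dividing~\eqref{eq:fano} by $n$ along a sequence of codes with
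vanishing error probability gives $C_\tau\le\liminf_n G_n/n$. Also
$\limsup_n G_n/n\le\CLM$ by definition, and $\CLM\le C_\tau$ by
Proposition~\ref{prop:ach}. This proves~(i). If $m$ has span $\tau_0$, then
$C_0=C_{\tau_0}$, which proves~(ii).
\end{IEEEproof}

Part~(ii) covers every additive decoder whose letter scores are stored in fixed
point and summed exactly. It makes no assumption on the channel.

\subsection{Irrational metrics compared exactly}\label{sec:cycles}

Without a span, a codeword can win by an arbitrarily small amount. The term $cD$
in Theorem~\ref{thm:short} shows that the channel noise plays almost no part in
such narrow wins: after shortening, a competitor that comes close to winning has
a bounded total shortfall with high probability. Only the arithmetic of the peak
advantages $\Delta$ remains.

\begin{definition}[Cycle condition]\label{def:cycle}
A \emph{cycle} is a sequence $b_1,\dots,b_r$ of $r\ge2$ distinct input letters.
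Its \emph{weight} is $\sum_{t=1}^r\Delta(b_t,b_{t+1})$, where $b_{r+1}=b_1$. The
pair $(W,m)$ satisfies the \emph{cycle condition} if no two nonzero cycle weights
have a negative irrational ratio.
\end{definition}

The condition holds for every metric with a span. It holds for every real metric
if $|\cX|=2$, since there is then only one cycle weight. It also holds for every
real metric if some output $y_0$ is reachable from all inputs. In that case
$\Delta(x,\bar x)\ge m(\bar x,y_0)-m(x,y_0)$, so all cycle weights are
nonnegative.

\begin{theorem}[Real metrics]\label{thm:cycle}
If the DMC $W$ and the real-valued metric $m$ satisfy the cycle condition, then
$C_0=\CLM$. More precisely, if codes with $M\ge e^{nR}$ have vanishing error
probability at amplitude $0$ along some sequence of blocklengths $n\to\infty$,
then $R\le\CLM$.
\end{theorem}

\begin{IEEEproof}
By Proposition~\ref{prop:ach}, only the second statement needs proof. We may
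assume $R>0$.

\emph{Step 1 (constant composition).} Keep the better half of the messages, and
among them those whose codewords have the most frequent type. The new codes have
size $M'$ with $\log M'\ge nR-O(\log n)$. By Lemma~\ref{lem:ties} they satisfy
$\PR{Z\ge0\mid I=i}\le\eta_n$ for all $i$, where $\eta_n\to0$.

\emph{Step 2 (peak advantages).} Let $\Gamma$ be the set of nonnegative integer
combinations of cycle weights. It has finitely many points in each bounded
interval. This is clear if the nonzero weights all have one sign. If both signs
occur, the cycle condition makes all nonzero weights rational multiples of one
another, so $\Gamma$ lies in a lattice.

If $\bx$ and $\bbx$ have the same type, the arcs $(x_k,\bar x_k)$ form a directed
multigraph on $\cX$ in which every in-degree equals the corresponding out-degree.
Such a multigraph splits into loops and cycles. Loops have weight zero, so
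$\Delta(\bx,\bbx)\in\Gamma$.

\emph{Step 3 (a gap below zero).} Fix $L>0$. A block shortfall is a nonnegative
integer combination of finitely many nonnegative numbers. The block shortfalls not
exceeding $L$ therefore lie in a finite set $\cD_L$ that does not depend on $n$.
By Step~2, the set $\Gamma-\cD_L$ has finitely many points in $[-1,0)$. Choose
$\theta\in(0,1]$, independent of $n$, so that it has none in $(-\theta,0)$. Since
$A_j=\Delta(\bX,\bx_j)-D_j$,
\begin{equation}\label{eq:gap}
A_j>-\theta\quad\Longrightarrow\quad A_j\ge0\ \text{ or }\ D_j>L .
\end{equation}

\emph{Step 4 (shortening).} Fix $\delta\in(0,1)$, and put $c=\delta w/2$ and
$\lambda=\delta/(2B)$. Condition~\eqref{eq:cond} holds because
$(1-\delta)(1+\delta/2)e^{\delta/2}\le1$. By~\eqref{eq:gap}, the event defining
$\pi$ in Proposition~\ref{prop:gmi} implies that $Z\ge0$ or $Z_S^{(c)}>cL-1$.
Markov's inequality and~\eqref{eq:mgf} give
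\[
\pi\le\eta_n+\frac{e^{-\lambda(cL-1)}}{1-\eta_n}.
\]
By~\eqref{eq:mean}, $\E Z_S/\theta\le2B\eta_n/(\delta\theta)\to0$. Apply
\eqref{eq:gmi} to the codes of Step~1, divide by $n$, and let $n\to\infty$. For
$L>1/c$ this yields
\[
\CLM\ge\bigl(1-e^{-\lambda(cL-1)}\bigr)R-\delta\log|\cX| .
\]
Finally let $L\to\infty$, and then $\delta\to0$.
\end{IEEEproof}

\subsection{Consequences for reliability and for the error spectrum}

For a prior $Q$ on $\cX^n$, with $\bX\sim Q$ and an independent uniform $U$, the
PEP and the error spectrum of~\cite{ef} are
\begin{align*}
p_e&\triangleq Q\{\bbx:A(\bbx\mid\bX,\bY)>0\}+U\,Q\{\bbx:A(\bbx\mid\bX,\bY)=0\},\\
F(Q;z)&\triangleq\PR{-\log p_e\le z}.
\end{align*}
We use one fact from~\cite[Sec.~III]{ef}. For $0<t<z$, a random code of
$\lceil e^{z-t}\rceil$ words drawn from $Q$ has average error probability at most
$F(Q;z)+e^{-t}$ at amplitude $0$.

\begin{corollary}\label{cor:cons}
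Let $(W,m)$ satisfy the cycle condition.
\begin{enumerate}
\item[(i)] Every rate $0<R<C_0$ is achievable with exponentially small error
probability and a margin linear in $n$.
\item[(ii)] The prior-optimized spectrum $\inf_QF(Q;nR)$ tends to zero
exponentially for $0<R<\CLM$, and has a positive lower limit for $R>\CLM$.
\item[(iii)] For a fixed rational metric, $C_0$ is a lower semicontinuous function
of the channel. If the channel is rational too, an algorithm produces from
$(W,m)$ a nondecreasing sequence of rationals converging to $C_0$.
\end{enumerate}
Part~(i) also holds for $C_\tau$ with $\tau>0$, without the cycle condition.
\end{corollary}

\begin{IEEEproof}
Part~(i) and the last sentence combine Proposition~\ref{prop:ach} with
Theorems~\ref{thm:cycle} and~\ref{thm:main}.

The first half of~(ii) follows from~\eqref{eq:ach}, whose inner probability is at
least $p_e$. For the second half, suppose the infimum tends to zero along a
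subsequence. The fact quoted above, with $z=nR$ and $t=\sqrt n$, gives reliable
codes of rate $R-o(1)$ along that subsequence. Theorem~\ref{thm:cycle} then forces
$R\le\CLM$.

For~(iii), the quantity $n^{-1}\E\,\imath_{s,a}(\bX,\bY)$ is jointly continuous in
$(W,Q,s,a)$. By Theorem~\ref{thm:main}, its supremum over $(n,Q,s,a)$ is $C_0$ for
every $W$, so $C_0$ is lower semicontinuous. The supremum may be restricted to
rational $(Q,s,a)$. These can be enumerated, and each value can be approximated
from below.
\end{IEEEproof}

\begin{remark}[What remains open]\label{rem:scope}
Among real-valued metrics, the conjecture is left open only for exact comparison
when the cycle condition fails. A counterexample there would have to rely on
vanishing margins. To see this, let $R>\CLM$, and consider codes of rate at least
$R$ with $\PR{Z\ge0\mid I=i}\le\eta_n$ for all $i$, where $0<\eta_n\to0$. Use
\eqref{eq:mean} in~\eqref{eq:gmi} with $\theta=K\eta_n$, taking first $\delta$
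small and then $K$ large. This gives $\liminf_n\PR{Z>-K\eta_n}>0$. A fixed
fraction of the transmissions would thus be decided by a score difference of order
at most $\eta_n$.

Metrics with the value $-\infty$ are outside our argument, since $B$ may then be
infinite. We also make no claim about the capacity at a fixed error probability
beyond the bound~\eqref{eq:fano}.
\end{remark}

\section{Conclusion}\label{sec:conc}

\emph{Shortening controls the overshoot.} For any code with small maximal error
probability $\varepsilon$ and any real-valued additive metric, fixing a random
$\delta$-fraction of the coordinates leaves an expected overshoot of
$O(\varepsilon/\delta)$, whatever the blocklength.

\emph{Fano's inequality has a mismatched counterpart.} For a rational metric, or
with dither of positive amplitude, a reliable code has a shortened subcode whose
uniform prior has generalized mutual information close to the logarithm of the
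code size.

\emph{Multi-letter random coding achieves the mismatch capacity for rational
metrics.} This holds on every DMC. It extends to all real metrics under positive
dither, and to real metrics compared exactly under the cycle condition.

Removing the cycle condition would complete the proof of the conjecture for
real-valued metrics.

\appendices

\section{Tensorization}\label{app:tensor}

We prove~\eqref{eq:tensor}. On a finite probability space, the Cauchy--Schwarz
inequality gives
\[
\HM(V)=\min\bigl\{\E[\phi^2V]:\ \E\phi=1\bigr\}.
\]
The minimum is attained by $\phi\propto1/V$ if $V>0$, and by a $\phi$ supported on
$\{V=0\}$ otherwise. As a minimum of nonnegative linear functionals, $\HM$ is
concave and increasing. Write $\HM_{Y_n}$ and $\HM_{Y^{n-1}}$ for harmonic means
over the indicated variables alone. By independence,
$\HM=\HM_{Y_n}\HM_{Y^{n-1}}$.

The case $n=1$ is Lemma~\ref{lem:one}. For $n>1$, write $\bbx=(\bbx',b)$ with
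$\bbx'\in\cX^{n-1}$, and put
\[
u'(\bbx')\triangleq\prod_{k<n}u_k(\bar x_k),\qquad
v'(\bbx')\triangleq\prod_{k<n}v_k(\bar x_k),\qquad
h_{Y_n}(\bbx')\triangleq\max_b h(\bbx',b)\,u_n(b).
\]
Let $\E'$ denote expectation over the outputs and the shortening indicators of the
first $n-1$ coordinates. Condition on those variables and apply
Lemma~\ref{lem:one} to the function
$b\mapsto\max_{\bbx'}h(\bbx',b)v'(\bbx')$. After exchanging the two maxima, this
gives the first line of
\begin{align*}
\E\max_{\bbx',b}h(\bbx',b)\,v'(\bbx')\,v_n(b)
&\le\E'\,\HM_{Y_n}\Bigl(\max_{\bbx'}h_{Y_n}(\bbx')\,v'(\bbx')\Bigr)\\
&\le\HM_{Y_n}\Bigl(\E'\max_{\bbx'}h_{Y_n}(\bbx')\,v'(\bbx')\Bigr)\\
&\le\HM_{Y_n}\HM_{Y^{n-1}}\Bigl(\max_{\bbx'}h_{Y_n}(\bbx')\,u'(\bbx')\Bigr).
\end{align*}
The second line is Jensen's inequality for the concave functional $\HM_{Y_n}$. The
third applies the induction hypothesis for each value of $Y_n$, and then
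monotonicity. The last expression is the right side of~\eqref{eq:tensor}.

\section{Achievability with a Linear Margin}\label{app:ach}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:ach}]
Choose $k$, a prior $Q_0$ on $\cX^k$, and $s,a$ such that
$\E\,\imath_{s,a}=kR+4\zeta$ with $\zeta>0$. Let $N=\lfloor n/k\rfloor$. Use words
made of $N$ blocks $\bx^{(1)},\dots,\bx^{(N)}$, padded to length $n$ with a fixed
letter. The padding contributes nothing to any advantage. Let
\[
\cT\triangleq\Bigl\{\bx:\ \Bigl|\sum_{t=1}^N a(\bx^{(t)})-N\,\E_{Q_0}a\Bigr|\le\zeta N\Bigr\}.
\]
For large $N$ we have $Q_0^{\otimes N}(\cT)\ge1/2$. Let $Q$ be $Q_0^{\otimes N}$
conditioned on $\cT$, so that $Q\le2Q_0^{\otimes N}$.

For two words in $\cT$, the sums of $a$ differ by at most $2\zeta N$. Markov's
inequality therefore gives, for $\bx\in\cT$,
\[
Q\{\bbx:A(\bbx\mid\bx,\by)\ge-\gamma n\}
\le2\exp\Bigl(s\gamma n+2\zeta N-\sum_{t=1}^N\imath_{s,a}(\bx^{(t)},\by^{(t)})\Bigr),
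\]
where $\imath_{s,a}$ is defined from $Q_0$. This function is bounded. By
Hoeffding's inequality and $Q\le2Q_0^{\otimes N}$, the last sum is at least
$N(kR+3\zeta)$ except with probability at most $2e^{-\kappa N}$, for some
$\kappa>0$. Outside that event the right side is at most
$2\exp(s\gamma n-NkR-N\zeta)$. Any $\gamma>0$ with $(1+s)\gamma<\zeta/k$ and
$\gamma<\kappa/k$ thus satisfies~\eqref{eq:ach} for large $n$.

Draw $M=\lceil e^{nR}\rceil$ codewords independently from $Q$. Since
$M-1\le e^{nR}$, the union bound and~\eqref{eq:ach} show that the ensemble average
of $\PR{Z\ge-\gamma n}$ is at most $2e^{-\gamma n}$. Some code does at least as
well. Once $\gamma n\ge\tau$, the decoder of amplitude $\tau$ is correct whenever
$Z<-\gamma n$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{hui}
J.~Y.~N. Hui, ``Fundamental issues of multiple accessing,'' Ph.D. dissertation,
MIT, 1983.

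\bibitem{ck}
I.~\csiszar{} and J.~K\"orner, ``Graph decomposition: A new key to coding
theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~1, pp.~5--12, 1981.

\bibitem{cn}
I.~\csiszar{} and P.~Narayan, ``Channel capacity for a given decoding metric,''
\emph{IEEE Trans. Inf. Theory}, vol.~41, no.~1, pp.~35--43, 1995.

\bibitem{monograph}
J.~Scarlett, A.~Guill\'en i F\`abregas, A.~Somekh-Baruch, and A.~Martinez,
``Information-theoretic foundations of mismatched decoding,'' \emph{Found. Trends
Commun. Inf. Theory}, vol.~17, no.~2--3, pp.~149--401, 2020.

\bibitem{scarlett26}
J.~Scarlett, ``Diagnosing the refuted mismatched decoding converse for
binary-input channels,'' arXiv:2609.28109, 2026.

\bibitem{ef}
N.~Elkayam and M.~Feder, ``A pairwise-error-probability framework for one-shot
information theory,'' arXiv:2608.06577, 2026.

\bibitem{sb18}
A.~Somekh-Baruch, ``Converse theorems for the DMC with mismatched decoding,''
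\emph{IEEE Trans. Inf. Theory}, vol.~64, no.~9, pp.~6196--6207, 2018.

\bibitem{molina}
F.~Molina and A.~Guill\'en i F\`abregas, ``Mismatch capacity under stochastic
decoding,'' arXiv:2604.17964, 2026.

\bibitem{sb15}
A.~Somekh-Baruch, ``A general formula for the mismatch capacity,'' \emph{IEEE
Trans. Inf. Theory}, vol.~61, no.~9, pp.~4554--4568, 2015.

\bibitem{kg}
E.~Asadi Kangarshahi and A.~Guill\'en i F\`abregas, ``A single-letter upper bound
to the mismatch capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~4,
pp.~2013--2033, 2021.

\bibitem{sb22}
A.~Somekh-Baruch, ``A single-letter upper bound on the mismatch capacity via
multicast transmission,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~5,
pp.~2801--2812, 2022.

\bibitem{counter}
J.~Scarlett, A.~Somekh-Baruch, A.~Martinez, and A.~Guill\'en i F\`abregas, ``A
counter-example to the mismatched decoding converse for binary-input discrete
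memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~10,
pp.~5387--5395, 2015.

\bibitem{maurey}
B.~Maurey, ``Some deviation inequalities,'' \emph{Geom. Funct. Anal.}, vol.~1,
no.~2, pp.~188--197, 1991.

\bibitem{talagrand}
M.~Talagrand, ``Concentration of measure and isoperimetric inequalities in
product spaces,'' \emph{Publ. Math. IH\'ES}, vol.~81, pp.~73--205, 1995.

\bibitem{agk}
R.~Ahlswede, P.~G\'acs, and J.~K\"orner, ``Bounds on conditional probabilities
with applications in multi-user communication,'' \emph{Z. Wahrsch. Verw.
Gebiete}, vol.~34, pp.~157--177, 1976.

\bibitem{lhv}
J.~Liu, R.~van Handel, and S.~Verd\'u, ``Second-order converses via reverse
hypercontractivity,'' \emph{Math. Stat. Learn.}, vol.~2, no.~2, pp.~103--163,
2019.

\bibitem{mkls}
N.~Merhav, G.~Kaplan, A.~Lapidoth, and S.~Shamai, ``On information rates for
mismatched decoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~6,
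pp.~1953--1967, 1994.

\end{thebibliography}

\end{document}
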